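# HOW MUCH CAN BE GAINED BY SMOOTHING DISCRETE REGRESSORS?

Claude

*Autonomous unpublished manuscript*

We consider kernel regression with $r$ unordered discrete regressors when the number of cells may far exceed the sample size $n$. The regression function and the number of levels per regressor are bounded, and the error variance is bounded away from zero and infinity. When all cells are equally likely, we show that, for every regression function, the best product kernel estimator improves on the best frequency estimator based on a subset of the regressors by at most a factor of order $\log n$ in risk. This order is attained. Over all kernels that decrease with the set of mismatches, the sharp order is $(\log n)^2$. When the total influence of the regressors is $o(\sqrt{\log n})$, the smallest product kernel risk is governed by a rate–distortion problem with budget $\log n$. With sub-Gaussian errors, the product kernel results extend to cross-validation up to an additive term of order $r^3(\log n)^5/\sqrt n$. For other designs with conditional probabilities bounded below, the bounds hold on average over relabelings of the regression function, with the subset allowed to vary across cells. The factor is then $\log n$ for the product kernel with independent regressors and $(\log n)^2$ in general.

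## 1. INTRODUCTION

Regressions in which every regressor is categorical are common in survey research and in factorial experiments. The conventional nonparametric estimator splits the sample into cells and reports cell means. It fails once the cells outnumber the observations, which takes only twenty binary regressors and a million observations.

Kernel smoothing of discrete variables, which goes back to Aitchison and Aitken (1976), was developed to deal with this problem. Racine and Li (2004) and Hall, Li, and Racine (2007) treat regression with mixed data. Ouyang, Li, and Racine (2009) treat the purely discrete case and emphasize two benefits. The estimator can remove irrelevant regressors, and it can borrow from neighboring cells by smoothing the relevant ones. Their theory holds the cells fixed as $n$ grows, so every cell is eventually full and the relevant regressors are eventually left unsmoothed. It therefore does not measure the second benefit in the situation that motivates it.

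In this paper we measure that benefit. Our benchmark is the frequency estimator applied to the best subset of the regressors, which has the first benefit but not the second. We compare the two methods at each regression function, in finite samples, and for any number of regressors. Under the boundedness conditions of Section 2, and with equally likely cells, the answers are as follows.

1. The largest possible ratio of the two risks has exact order $\log n$.
2. A different monotone kernel can raise this to $(\log n)^2$, but no further. Its advantage falls to a constant if the frequency estimator receives $n^{1+\delta}$ observations.
3. The product kernel estimator behaves as though it had $\log n$ units of information to divide among the regressors. Unless interactions of high order are important, the best division determines its risk.

Smoothing can thus lower risk appreciably, but it does not move the exponential barrier faced by cell means. Section 3 shows that the comparison survives unequal probabilities and dependence once risk is averaged over relabelings of the regression function. It also shows that much larger gains are possible when the regression function is aligned with the design.

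Several lines of work are close to ours. Grund and Hall (1993) study kernel estimation of cell probabilities with sparse binary data. Heiler and Mareckova (2021) study shrinkage of a fixed number of cell means, and Hernández (2026) studies the smoothing of individual sparse categorical features. Conn and Li (2019) prove an oracle inequality for $K$-fold cross-validated kernel regression, which bounds the selected risk in terms of the best kernel risk. Our concern is how small the latter can be. Bengio, Delalleau, and Le Roux (2006) give lower bounds for local kernel methods at particular functions such as parity, and Tan, Agarwal, and Yu (2022) use rate–distortion theory to bound the risk of trees in additive models.

The role of relative entropy in the sample size needed by a ratio of weighted sums is known from Chatterjee and Diaconis (2018). Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2025) use random energy models to describe how a few observations can take all the weight in high-dimensional kernel estimators. Our reduction to a few regressors is in the spirit of Friedgut (1998). We know of no earlier comparison of smoothing with subset selection that holds at every regression function in sparse designs.

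The main technical obstacle is the random denominator. With sparse cells it need not be near its mean, so the usual expansions are unavailable. We show that, with independent regressors, a product kernel whose variance is below a small multiple of $1/\log n$ must have expected weights close to the population weights.

## 2. KERNEL REGRESSION WITH MANY DISCRETE REGRESSORS: THE BALANCED DESIGN CASE

Let

$$Y_i=g(X_i)+u_i,\qquad \mathrm E(u_i|X_i)=0, \tag{1}$$

where $X_i$ has $r$ unordered components and the $s$th component takes $c_s\ge2$ values. Write $\mathcal D$ for the set of cells, $p(x)$ for the cell probabilities, and $\|\cdot\|$ for the norm of $L^2(p)$. For $J\subset\{1,\dots,r\}$, let $M_J=\prod_{s\in J}c_s$ and $g_J(x)=\mathrm E[g(X)|X_J=x_J]$.

Let $\Delta(x,z)=\{s:x_s\ne z_s\}$ be the set of mismatches. A *monotone kernel* is a positive function $K$ of this set that does not increase when the set is enlarged. The corresponding estimator is

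$$\hat g_K(x)=\frac{\sum_iY_iK(\Delta(x,X_i))}{\sum_iK(\Delta(x,X_i))}. \tag{2}$$

The product kernel of Ouyang et al. (2009) is

$$K(\Delta)=\prod_{s\in\Delta}\lambda_s,\qquad \lambda\in(0,1]^r, \tag{3}$$

and we denote its estimator by $\hat g_\lambda$.¹

The frequency estimator $\tilde g_J(x)$ is the mean of the $Y_i$ for which $X_{iJ}=x_J$. It is zero if there are none. The risk of an estimator based on $n$ observations is $R_n(\hat g)=\mathrm E\|\hat g-g\|^2$, and the benchmark is

$$F_n=\min_JR_n(\tilde g_J).$$

We use the following assumptions.

**Assumption 1.**
(a) The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, and $n\ge3$.
(b) $|g|\le1$ and $\sigma^2\le \mathrm E(u_i^2|X_i)\le1$ for some $\sigma>0$.

**Assumption 2.** All cells are equally likely, and $c_s\le1/\kappa$ for all $s$ and some $\kappa\in(0,1/2]$.

Throughout, $C$ denotes a constant that depends only on $\sigma$ and $\kappa$. In particular it does not depend on $n$, $r$, or $g$. Our main result is the following.

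**THEOREM 2.1.** *Under Assumptions 1 and 2,*

$$F_n\le C\log n\;\inf_\lambda R_n(\hat g_\lambda).$$

*The order is sharp: for every large $n$ there is a model satisfying these assumptions, with binary regressors and standard normal errors, in which $F_n\ge C^{-1}\log n\,\inf_\lambda R_n(\hat g_\lambda)$.*

The proof of Theorem 2.1 is given in Appendix A. The next theorem shows how little can be added by changing the kernel.

**THEOREM 2.2.** *Under Assumptions 1 and 2, the following hold for every monotone kernel $K$.*

*(a) $F_n\le C(\log n)^2R_n(\hat g_K)$. For every large $n$ this order is attained by some model and some $K$.*

*(b) For each $\delta>0$ there is a set $J$ with $M_J\le4n^{1+\delta}$ such that, for all $N\ge n^{1+\delta}$,*

$$\|g-g_J\|^2\le R_N(\tilde g_J)\le C_\delta R_n(\hat g_K),$$

*where $C_\delta$ depends only on $\delta$, $\sigma$, and $\kappa$.*

The proof of Theorem 2.2 is given in Appendix A.

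Part (b) nearly characterizes consistency along sequences of models. If some monotone kernel estimator has risk tending to zero, then $\|g-g_J\|\to0$ for sets $J$ with $M_J\le n^{1+o(1)}$. Conversely, if $\|g-g_J\|\to0$ and $M_J=o(n)$, then Lemma A.3 shows that a product kernel estimator is consistent. With binary regressors, consistency therefore requires $g$ to be close to a function of $(1+o(1))\log_2n$ of them.

We next describe the risk when this requirement fails. Write the analysis of variance decomposition of $g$ under the uniform distribution as $g=\sum_Ag^{(A)}$, where $A$ ranges over sets of regressors. Let $v_A$ be the mean square of $g^{(A)}$. The *total influence* of the regressors is $\Theta=\sum_A|A|v_A$. It is at most $d$ if $g$ has no interactions of order above $d$.

For $\lambda\in[0,1]^r$, put

$$\rho_s=\frac{1-\lambda_s}{1+(c_s-1)\lambda_s},\qquad I(\lambda)=\sum_{s=1}^r\,[\log c_s-H_s(\lambda_s)],$$

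where $H_s(\lambda_s)$ is the entropy of the distribution on $c_s$ points proportional to $(1,\lambda_s,\dots,\lambda_s)$. An unsmoothed regressor contributes $\log c_s$ to $I(\lambda)$, and a regressor that is smoothed out contributes zero. Define

$$D(t)=\min\Big\{\sum_Av_A\Big(1-\prod_{s\in A}\rho_s\Big)^2:\ I(\lambda)\le t\Big\}. \tag{4}$$

**THEOREM 2.3.** *Let $\ell=\log n$ and $\delta_n=(\Theta/\sqrt\ell)^{1/2}+\ell^{-1/3}$. Under Assumptions 1 and 2,*

$$D(\ell+C\delta_n\ell)-C\sqrt{\delta_n}\ \le\ \inf_\lambda R_n(\hat g_\lambda)\ \le\ D(\ell-\ell^{2/3})+C\ell^{-1/6}.$$

The proof of Theorem 2.3 is given in Appendix B.

Suppose that $\Theta=o(\sqrt{\log n})$ and that a relative change of $o(1)$ in the argument $\log n$ changes $D$ by $o(1)$. Then the smallest risk is $D(\log n)+o(1)$. The effective number of cells is $e^{I(\lambda)}$. Linearizing the denominator of (2) would instead suggest $\prod_s[1+(c_s-1)\rho_s^2]$, which can be larger by a power of $n$.

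In practice $\lambda$ is chosen from the data, usually by minimizing

$$CV(\lambda)=n^{-1}\sum_i[Y_i-\hat g_{\lambda,-i}(X_i)]^2,$$

where $\hat g_{\lambda,-i}$ omits observation $i$. A concentration argument transfers our results to such choices.

**THEOREM 2.4.** *Let Assumptions 1 and 2 hold, and let $\mathrm E[\exp(u_i^2/4)|X_i]\le2$. Put $\varepsilon_n=r^3(\log n)^5/\sqrt n$. Then every data-dependent $\hat\lambda\in(0,1]^r$ satisfies*

$$R_n(\hat g_{\hat\lambda})\ge\inf_\lambda R_n(\hat g_\lambda)-C\varepsilon_n.$$

*If $CV(\hat\lambda)\le\inf_\lambda CV(\lambda)+1/n$, then also $R_n(\hat g_{\hat\lambda})\le\inf_\lambda R_n(\hat g_\lambda)+C\varepsilon_n$.*

The proof of Theorem 2.4 is given in Appendix B. In the example that proves the sharpness of Theorem 2.1, $\varepsilon_n$ is negligible relative to both risks. The gain of order $\log n$ is therefore achieved by cross-validation itself.

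## 3. KERNEL REGRESSION WITH MANY DISCRETE REGRESSORS: THE GENERAL DESIGN CASE

We now allow unequal probabilities and dependence, and replace Assumption 2 by the following.

**Assumption 3.** All cells have positive probability, and $\Pr(X_s=x_s|X_{-s}=x_{-s})\ge\kappa$ for all $s$ and $x$.

Two adjustments are needed. First, cells now differ in size, so we let the subset $J$ depend on the evaluation point. Second, $g$ and $p$ may be aligned with one another, and we average this alignment out.

Let $\pi=(\pi_1,\dots,\pi_r)$, where $\pi_s$ permutes the levels of regressor $s$. In the *relabeled model*, $X$ still has distribution $p$, but $Y$ given $X=x$ has the distribution that it originally had given $X=\pi x$. Define

$$\bar R_n(\hat g,x)=\text{average over all }\pi\text{ of }\ \mathrm E_\pi[\hat g(x)-g(\pi x)]^2. \tag{5}$$

Relabeling preserves every $v_A$. Under Assumption 2, $\pi x$ is uniform and our estimators commute with relabeling, so

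$$\bar R_n(\hat g_K,x)=R_n(\hat g_K),\qquad \bar R_n(\tilde g_J,x)=R_n(\tilde g_J)\quad\text{for all }x. \tag{6}$$

The next two theorems therefore contain the risk comparisons of Section 2.

**THEOREM 3.1.** *Let Assumptions 1 and 3 hold, and let the regressors be mutually independent. Then, for every $x$ and $\lambda$,*

$$\min_J\bar R_n(\tilde g_J,x)\le C\log n\;\bar R_n(\hat g_\lambda,x).$$

**THEOREM 3.2.** *Under Assumptions 1 and 3, the following hold for every $x$ and every monotone kernel $K$.*

*(a) $\min_J\bar R_n(\tilde g_J,x)\le C(\log n)^2\bar R_n(\hat g_K,x)$.*

*(b) For each $\delta>0$ there is a set $J$, not depending on $g$, such that $\Pr(X_J=x_J)\ge1/(4n^{1+\delta})$ and $\bar R_N(\tilde g_J,x)\le C_\delta\bar R_n(\hat g_K,x)$ for all $N\ge n^{1+\delta}$.*

The proofs of Theorems 3.1 and 3.2 are given in Appendix A. Both hold at each $x$, so they also cover nonrandom smoothing parameters that vary across cells.²

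### 3.1. Regression Functions Aligned with the Design

Theorems 2.1 and 2.2 do not extend to general designs in their original form.

**PROPOSITION 3.1.** *There are sequences of models with binary regressors, satisfying Assumptions 1 and 3, in which $\inf_\lambda R_n(\hat g_\lambda)\to0$ while $\liminf F_N>0$, in each of the following cases.*

*(a) The regressors are independent with success probability $1/4$, and $N=\lceil n^b\rceil$ for any given $b>1$.*

*(b) The regressors are dependent with uniform marginals, and $N=\lfloor\exp(n^{1/3})\rfloor$.*

The proof of Proposition 3.1 is given in Appendix B. In case (b) the regressors are many weak indicators of one latent variable, which essentially determines $g$. Smoothing pools their information, whereas any subset is either too small to be informative or too large to have occupied cells. By Theorem 3.2, such gains disappear on average over relabelings.

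## 4. A NUMERICAL ILLUSTRATION

Let the regressors be independent and uniform on $\{-1,1\}$, let the errors be standard normal, and let

$$g(x)=\sin\Big(r^{-1/2}\sum_sx_s\Big). \tag{7}$$

Suppose that $r/\log_2n\to a>1$, so that there are about $n^a$ cells. Let $q\in(0,1/2)$ solve

$$1+q\log_2q+(1-q)\log_2(1-q)=1/a,$$

and put $\rho=1-2q$. Appendix B shows that the cross-validated kernel estimator and the benchmark satisfy

$$\frac{R_n(\hat g_{\hat\lambda})}{\|g\|^2}\to1-\frac{2\sinh\rho-\sinh\rho^2}{\sinh1},\qquad \frac{F_n}{\|g\|^2}\to1-\frac{\sinh(1/a)}{\sinh1}. \tag{8}$$

**TABLE 1.** Limiting share of the variance of $g$ left unexplained, computed from (8)

| $a$ | Kernel | Best subset frequency |
|---|---|---|
| 1.25 | 0.01 | 0.24 |
| 2 | 0.08 | 0.56 |
| 4 | 0.26 | 0.79 |
| 16 | 0.57 | 0.95 |

Smoothing gives a substantial reduction in risk in every row. Yet both estimators are inconsistent for every $a>1$. The entries are limits, and our error bounds decay only as powers of $\log n$, so they should not be read as finite-sample predictions.

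## NOTES

1. Zero smoothing parameters are included as limits. Excluding them keeps the denominator positive at empty cells.

2. The proof of Theorem 3.2 uses only that the weights are nonnegative, sum to one, do not depend on the responses, and have conditional means that decrease with the set of mismatches. It therefore also covers nearest neighbor averages in a weighted Hamming distance, with ties broken at random.

## APPENDIX A: Proofs of Theorems 2.1, 2.2, 3.1, and 3.2

**A.1. Preliminaries.** Fix $x$, and let Assumptions 1 and 3 hold. Assumption 2 implies Assumption 3. We use the following notation.

1. $\ell=\log n$ and $\ell_2=\log\log n$. We write $a\lesssim b$ for $a\le Cb$, and $p(x_J)$ for $\Pr(X_J=x_J)$.

2. $K(z)=K(\Delta(x,z))$, and $w_i$ is the weight of $Y_i$ in (2). We set $V=\mathrm E\sum_iw_i^2\in[1/n,1]$.

3. $Q(z)=\mathrm E\sum_iw_i\mathbf 1(X_i=z)$ is the probability distribution of the expected weights. Thus
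$$Q(z)=np(z)\varphi(K(z)),\qquad \varphi(y)=\mathrm E\Big[\frac{y}{y+\sum_{i=2}^nK(X_i)}\Big].$$
The function $\varphi$ is nondecreasing and at most one, and $\varphi(ty)\ge t\varphi(y)$ for $t\in[0,1]$.

4. $Q_0(z)=p(z)K(z)/\mathrm EK(X)$ is the distribution of the population weights, with expectation $\mathrm E_0$. We set $k=Q_0/(np)$, $\omega=k/(1+k)$, and $m=\mathrm E_0\omega$. The letter $Z$ denotes a draw from $Q$ or $Q_0$, as indicated.

5. $\chi_s(z,z')$ equals $1$ if $z_s=z_s'$ and $-1/(c_s-1)$ otherwise. We set $\chi_A=\prod_{s\in A}\chi_s$ and $\mu_A=\mathrm E_Q\chi_A(x,Z)$.

We use two standard inequalities. The inequality of Efron and Stein (1981) bounds the variance of a function of independent variables by the sum of its expected conditional variances, each given all variables but one. Pinsker's inequality states that $|\mathrm E_Pf-\mathrm E_{P'}f|^2\le2\,\mathrm{KL}(P\|P')$ when $|f|\le1$, where KL is relative entropy.

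*Cell probabilities.* The conditional probability of any level of one regressor, given any set of the others, lies in $[\kappa,1-\kappa]$. Hence, for $T\subset J$,

$$\kappa^{|T|}p(x_{J\setminus T})\le p(x_J)\le(1-\kappa)^{|T|}p(x_{J\setminus T}). \tag{A.1}$$

*The weights.* Jensen's inequality gives $V\ge n\sum_zp(z)\varphi(K(z))^2$ and $\varphi(K(z))\ge\omega(z)$. The first bound and the Cauchy–Schwarz inequality give

$$Q(B)^2\le np(B)V\qquad\text{for all }B\subset\mathcal D. \tag{A.2}$$

The two bounds together give

$$Q\ge(1-\omega)Q_0,\qquad V\ge n\sum_zp(z)\omega(z)^2=\mathrm E_0[\omega(1-\omega)]. \tag{A.3}$$

In particular, $Q(B)\ge Q_0(B)-m$ for all $B$.

*The risks.* Under a uniformly random relabeling, $(\pi_sz_s,\pi_sz_s')$ is a uniform pair of equal or of distinct levels, according as $z_s=z_s'$ or not. Given the first member of this pair, averaging a mean-zero function over the second multiplies it by $\chi_s(z,z')$. Hence the average of $g(\pi z)g(\pi z')$ is $\sum_Av_A\chi_A(z,z')$; see O'Donnell (2014, Ch. 8) for this decomposition.

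The risk of $\hat g_K(x)$ in the relabeled model is at least $[g(\pi x)-\mathrm E_Qg(\pi Z)]^2+\sigma^2V$. Each $\chi_A$ is positive semidefinite with unit diagonal. Averaging over $\pi$ and applying the Cauchy–Schwarz inequality for each $\chi_A$ gives

$$\bar R_n(\hat g_K,x)\ge\sum_Av_A(1-\mu_A)^2+\sigma^2V. \tag{A.4}$$

If $z_J=x_J$, the average of $[g(\pi z)-g(\pi x)]^2$ is at most $4\sum_{A\not\subset J}v_A$. In a sample of size $N$, the cell count $\nu$ satisfies $\mathrm E(\nu+1)^{-1}\le1/(Np(x_J))$. The variance of the cell mean is at most $2/\nu\le4/(\nu+1)$ when $\nu\ge1$, and the squared error is at most one when $\nu=0$. Therefore

$$\bar R_N(\tilde g_J,x)\le4\sum_{A\not\subset J}v_A+\frac5{Np(x_J)}. \tag{A.5}$$

The frequency risk is also at most $6$, while the kernel risk is at least $\sigma^2/n$. In Theorems 3.1 and 3.2(a) we may therefore assume that $n$ exceeds a constant depending on $\sigma$ and $\kappa$.

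*One coordinate.* Suppose that $Z_s\neq x_s$ with probability $q\le1-\kappa$. Then $\mathrm E\chi_s(x,Z)$ lies between $1-2q$ and $1-q$, so

$$|\mathrm E\chi_s(x,Z)|\le1-\kappa q. \tag{A.6}$$

*Product kernels with independent regressors.* In this case $Q_0$ is a product distribution. With $p_s=\Pr(X_s=x_s)$,

$$q_s^0:=Q_0(Z_s\ne x_s)=\frac{\lambda_s(1-p_s)}{p_s+\lambda_s(1-p_s)}.$$

It follows that

$$\kappa\lambda_s\le q_s^0\le\min(\lambda_s/\kappa,\,1-\kappa),\qquad 1-q_s^0\ge e^{-\lambda_s/\kappa}. \tag{A.7}$$

Put $r_\lambda=\sum_s(1-\lambda_s)^2$, $\iota=\log(Q_0/p)=\log(nk)$, and $I=\mathrm E_0\iota$. Under Assumption 2, $I=I(\lambda)$.

Because $1-p_s-q_s^0\ge\kappa(1-\lambda_s)/2$, Pinsker's inequality gives $I\ge\kappa^2r_\lambda/2$. Also $\mathrm{var}_0(\iota)=\sum_sq_s^0(1-q_s^0)\log^2\lambda_s$, and $t\log^2t\le(1-t)^2$ on $(0,1]$. Thus

$$r_\lambda\le2I/\kappa^2,\qquad \mathrm{var}_0(\iota)\le r_\lambda/\kappa\le2I/\kappa^3. \tag{A.8}$$

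**A.2. Proofs.**

**Proof of Theorem 3.2.** Write $R=\bar R_n(\hat g_K,x)$ and $q_s=Q(Z_s\ne x_s)$. Monotonicity of $K$ and $\varphi$ implies $Q(Z_s=x_s|Z_{-s})\ge\kappa$. Applying (A.6) conditionally on $Z_{-s}$ gives $\mu_A\le1-\kappa q_s$ for every $s\in A$.

For $\tau\in(0,1/2]$, let $J=\{s:q_s\le\tau\}$. By (A.4),

$$\sum_{A\not\subset J}v_A\le(\kappa\tau)^{-2}R. \tag{A.9}$$

Let $B$ be the set of $z$ with at most $2\tau|J|$ mismatches in $J$. Markov's inequality gives $Q(B)\ge1/2$. By (A.2) and (A.1),

$$\frac1{4nV}\le p(B)\le p(x_J)\sum_{j\le2\tau|J|}\binom{|J|}j\kappa^{-j}\le p(x_J)\Big(\frac e{2\kappa\tau}\Big)^{2\tau|J|}. \tag{A.10}$$

For $\tau$ below a constant $\tau_0$, we have $(e/(2\kappa\tau))^{2\tau}\le(1-\kappa)^{-1/2}$. Since $p(x_J)\le(1-\kappa)^{|J|}$ and $V\le1$, (A.10) then implies $|J|\le C_1\ell$, with $C_1$ depending only on $\kappa$.

For (a), take $\tau=1/(2C_1\ell)$. Then (A.10) gives $1/(np(x_J))\lesssim\ell V\lesssim\ell R$. Combine this with (A.9) and (A.5).

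For (b), take a fixed $\tau\le\tau_0$ with $2C_1\tau\log(e/(2\kappa\tau))\le\delta$. Then (A.10) gives $1/p(x_J)\le4n^{1+\delta}V$, and (A.9) and (A.5) again apply. ∎

**Proof of Theorem 3.1.** Write $R=\bar R_n(\hat g_\lambda,x)$. For any small constant $\epsilon>0$, the result is immediate if $R\ge\epsilon/\ell$. Suppose that $R<\epsilon/\ell$. Since $V\le R/\sigma^2$, for small enough $\epsilon$ Lemma A.1 gives

$$r_\lambda\le4\ell/\kappa^2,\qquad m\lesssim\ell R,\qquad m\le\kappa^3/20.$$

Write $\lambda_A=\sum_{s\in A}\lambda_s$. Lemma A.2 and (A.4) give

$$W:=\sum_Av_A\min(1,\lambda_A)^2\lesssim R. \tag{A.11}$$

We construct $J$ by dropping all heavily smoothed regressors and a random selection of the others. Let $J_0=\{s:\lambda_s<\ell^{-1/2}\}$. Then $|J_0|\le4r_\lambda\le16\ell/\kappa^2$, and

$$\sum_{A\not\subset J_0}v_A\le\ell W. \tag{A.12}$$

For a threshold $\tau\ge0$ to be chosen, let $J_1=\{s\in J_0:\lambda_s>\tau\}$ and $t=\lambda_{J_1}$. Let $B$ be the set of $z$ with no mismatches in $J_0\setminus J_1$ and at most $2t/\kappa$ mismatches in $J_1$. Independence, (A.7), and Markov's inequality give

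$$Q_0(B)\ge\tfrac12\exp(-16\ell\tau/\kappa^3). \tag{A.13}$$

For large $n$, (A.1) gives

$$p(B)\le p(x_{J_0})(1+|J_0|/\kappa)^{\lfloor2t/\kappa\rfloor}\le p(x_{J_0})\,\ell^{2\lfloor2t/\kappa\rfloor}. \tag{A.14}$$

If $2t/\kappa<1$, put $T=\emptyset$. Otherwise form $T$ by including each $s\in J_1$ independently with probability $8\ell_2\lambda_s/\kappa^2$, which is below one for large $n$. Then $\mathrm E|T|=8t\ell_2/\kappa^2\ge4\ell_2/\kappa$.

By Chebyshev's inequality, $|T|\ge4t\ell_2/\kappa^2$ with probability greater than $1/2$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{A\cap T\ne\emptyset}v_A\le2\sum_Av_A\min\big(1,\,8\ell_2\lambda_{A\cap J_1}/\kappa^2\big)=:2W_\tau. \tag{A.15}$$

Fix a $T$ with both properties, and set $J=J_0\setminus T$. By (A.1), $p(x_J)\ge e^{\kappa|T|}p(x_{J_0})$. In both cases, (A.14) then gives $p(x_J)\ge p(B)$. Combining (A.2), (A.5), (A.12), and (A.15), we obtain

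$$\bar R_n(\tilde g_J,x)\lesssim\ell W+W_\tau+V/Q(B)^2. \tag{A.16}$$

It remains to choose $\tau$.

*Case 1: $R\ge\ell_2^2/\ell^2$.* Take $\tau=0$. Then $Q(B)\ge1/2-m\ge1/4$. Since $\sum_Av_A\le1$, the Cauchy–Schwarz inequality gives

$$W_0\lesssim\ell_2\sqrt W\lesssim\ell_2\sqrt R\le\ell R.$$

*Case 2: $R<\ell_2^2/\ell^2$.* Take $\tau=\kappa^3\ell_2/(64\ell)$. By (A.13), $Q_0(B)\ge\ell^{-1/4}/2$, whereas $m\lesssim\ell_2^2/\ell$. Hence $Q(B)\ge\ell^{-1/4}/4$ for large $n$. Every $A$ that meets $J_1$ has $\lambda_A>\tau$, so

$$W_\tau\lesssim(\ell_2/\tau)W\lesssim\ell W.$$

In each case (A.11) shows that the right side of (A.16) is at most $C\ell R$. ∎

**Proof of Theorem 2.1.** The upper bound follows from Theorem 3.1 and (6).

For sharpness, first note two facts about the balanced design. Because $\tilde g_J$ depends only on $x_J$, its risk is at least $\|g-g_J\|^2$. If $M_J\ge n$, each cell is empty with probability at least $1/4$, so its risk is at least $\|g\|^2/4$.

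Take $g$ as in (7), with $r=\lceil\log_2n+\ell_2^2\rceil$. Expanding $\prod_s(\cos r^{-1/2}+\mathrm ix_s\sin r^{-1/2})$ shows that

$$v_A=(\sin r^{-1/2})^{2|A|}(\cos r^{-1/2})^{2(r-|A|)}\quad\text{for odd }|A|, \tag{A.17}$$

and that $v_A=0$ otherwise. Comparison with a binomial distribution gives $\sum_A|A|^2v_A\le2$. Also $v_{\{s\}}\gtrsim1/r$ and $\|g\|^2\gtrsim1$. A set $J$ with $M_J<n$ omits more than $\ell_2^2$ regressors. Hence $F_n\gtrsim\ell_2^2/\ell$.

Now choose all $\lambda_s$ equal, with $q_s^0=q:=16\ell_2/r$. Under $Q_0$, the number of mismatches is below $8\ell_2$ with probability at most $\ell^{-2}$, by Chernoff's bound. Otherwise, for large $n$,

$$k\le(2^r/n)q^{8\ell_2}\le e^{-3\ell_2^2}.$$

Thus $m\lesssim\ell^{-2}$. The population smoother $x\mapsto\mathrm E_0g(Z)$ multiplies $g^{(A)}$ by $(1-2q)^{|A|}$, so its squared bias is at most $4q^2\sum_A|A|^2v_A$. Lemma A.3 gives $R_n(\hat g_\lambda)\lesssim\ell_2^2/\ell^2$. ∎

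**Proof of Theorem 2.2.** The upper bounds follow from Theorem 3.2 and (6).

For sharpness, take $r=\lceil\log_2n\rceil$ and $g(x)=\prod_sx_s$ on $\{-1,1\}^r$, with standard normal errors. Every proper subset $J$ has $\|g-g_J\|=1$, and the full set has $M_J\ge n$. Thus $F_n\ge1/4$.

Let $K(\Delta)=1$ if $|\Delta|\le2$ and $K(\Delta)=4^{-r}$ otherwise. Then $k\lesssim r^{-2}$ everywhere, so $m\lesssim r^{-2}$. The number of mismatches is odd with $Q_0$-probability $O(1/r)$, so $|\mathrm E_0g(Z)-g(x)|\lesssim1/r$. Lemma A.3 gives $R_n(\hat g_K)\lesssim r^{-2}$. ∎

We now prove the three lemmas. The first controls the random denominator.

**LEMMA A.1.** *Consider a product kernel with independent regressors. If $n$ is large and $V<\kappa^3/(8\ell)$, then $r_\lambda\le4\ell/\kappa^2$ and $m\le4\ell V/\kappa^3$.*

**Proof.** Let $z_s=x_s$. Changing this coordinate to any other level multiplies $k$ by $\lambda_s$, and so reduces $\omega$ by $\omega(1-\lambda_s)/(1+\lambda_sk)$. Using $Q_0=npk$, (A.7), and (A.3), the expected conditional variance of $\omega$ in coordinate $s$ is

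$$\sum_{z:z_s=x_s}Q_0(z)q_s^0\frac{\omega^2(1-\lambda_s)^2}{(1+\lambda_sk)^2}\le\frac{(1-\lambda_s)^2}\kappa\sum_znp(z)\,\omega^2\frac{\lambda_sk}{(1+\lambda_sk)^2}\le\frac{(1-\lambda_s)^2}{4\kappa}V.$$

The Efron–Stein inequality and (A.3) therefore give

$$m(1-m)=\mathrm{var}_0(\omega)+\mathrm E_0[\omega(1-\omega)]\le\Big(1+\frac{r_\lambda}{4\kappa}\Big)V. \tag{A.18}$$

Suppose that $I\ge2\ell$. By (A.8) and Chebyshev's inequality, $\log k=\iota-\ell\ge I/4$ except on a set of $Q_0$-probability $O(1/\ell)$. Hence $m>1/2$ for large $n$. It follows that $m\le1/2$ implies $I<2\ell$, and then (A.8) and (A.18) give

$$r_\lambda\le4\ell/\kappa^2,\qquad m(1-m)\le2\ell V/\kappa^3. \tag{A.19}$$

It remains to show that $m\le1/2$. Replace $\lambda$ by $\lambda^\beta=(\lambda_s^\beta)_s$, for $\beta\in[0,1]$, and write $V(\beta)$ and $m(\beta)$ accordingly. For each sample, $f(\beta)=\log\sum_iK(X_i)^\beta$ is convex. Thus $\sum_iw_i^2=\exp[f(2\beta)-2f(\beta)]$ is nondecreasing in $\beta$, and $V(\beta)\le V$.

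The function $m(\beta)$ is continuous, and $m(0)=1/(n+1)$. If it ever equaled $1/2$, (A.19) applied to $\lambda^\beta$ would give $1/4\le2\ell V/\kappa^3$, contrary to the hypothesis. So $m(1)<1/2$, and (A.19) completes the proof. ∎

**LEMMA A.2.** *Consider a product kernel with independent regressors. If $m\le\kappa^3/20$, then $1-\mu_A\gtrsim\min(1,\lambda_A)$ for every $A$.*

**Proof.** Suppose first that $\lambda_A\ge\kappa/4$. By (A.6) and (A.7), $\mathrm E_0\chi_A(x,Z)\le\exp(-\kappa^2\lambda_A)$. Since $0\le1-\chi_A\le2$, (A.3) gives

$$1-\mu_A\ge1-e^{-\kappa^3/4}-2m\ge\kappa^3/10.$$

Suppose next that $\lambda_A<\kappa/4$. Then $Q_0(Z_A=x_A)\ge3/4$, so $Q(Z_A=x_A)\ge1/2$. Take $z$ with $z_A=x_A$, and change one coordinate $s\in A$ to another level. The resulting $z'$ satisfies $Q(z')\ge\kappa\lambda_sQ(z)$, because $\varphi(\lambda_sy)\ge\lambda_s\varphi(y)$.

Summing over $z$ and $s$, the $Q$-probability of exactly one mismatch in $A$ is at least $\kappa\lambda_A/2$. On that event $1-\chi_A\ge1$. ∎

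**LEMMA A.3.** *For every positive kernel, $\mathrm E[\hat g_K(x)-\mathrm E_0g(Z)]^2\lesssim m$.*

**Proof.** We use a truncation similar to that of Chatterjee and Diaconis (2018). Let $\bar g=\mathrm E_0g(Z)$ and $m'=\mathrm E_0\min(1,k)\le2m$. Conditionally on the regressors, the mean squared error is at most $5$. We may therefore assume $m'\le1/4$.

Let $k_i=k(X_i)\mathbf 1(k(X_i)\le1)$. The probability that some $k(X_i)$ exceeds one is at most $Q_0(k>1)\le m'$. The sum $\sum_ik_i$ has mean at least $1-m'$ and variance at most $m'$. Thus, outside an event of probability at most $17m'$ that depends only on the regressors, no term is truncated and $\sum_ik_i\ge1/2$.

In that case $|\hat g_K(x)-\bar g|\le2|\sum_ik_i(Y_i-\bar g)|$. The last sum has mean at most $2m'$ in absolute value and variance at most $5m'$. ∎

## APPENDIX B: Proofs of Theorems 2.3 and 2.4, Proposition 3.1, and (8)

**Proof of Theorem 2.3.** Write $\rho^A=\prod_{s\in A}\rho_s$. The population smoother multiplies $g^{(A)}$ by $\rho^A$. Both $\rho_s$ and $I(\lambda)$ are continuous and nonincreasing in $\lambda_s$.

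*Upper bound.* Let $\lambda\in(0,1]^r$ satisfy $I(\lambda)\le\ell-\ell^{2/3}$. By (A.8) and Chebyshev's inequality,

$$m\le Q_0(\iota>\ell-\ell^{2/3}/2)+\exp(-\ell^{2/3}/2)\lesssim\ell^{-1/3}.$$

Lemma A.3 and the triangle inequality give $R_n(\hat g_\lambda)\le\sum_Av_A(1-\rho^A)^2+C\ell^{-1/6}$. Zero components of $\lambda$ are handled by taking limits.

*Lower bound.* Fix $\lambda$ and $x$. We may assume that $n$ is large. Since $p$ is uniform, $Q$ is a nondecreasing function of $K$. It is therefore a finite mixture of the uniform distributions $U_H$ on the nested sets $H=\{z:K(z)\ge t\}$.

Because $Q\le np$, the sets with $p(H)<1/(n\ell)$ have total mixture weight at most $1/\ell$. Call the remaining sets *large*.

*Step 1.* We approximate $U_H$ by a product distribution, in the manner of the conditional limit theorem of Csiszár (1984). Let $Q_\beta$ and $\iota_\beta$ denote $Q_0$ and $\iota$ for the parameter $\lambda^\beta$, now with $\beta\ge0$. We claim that for each large $H$ there is a $\beta$ with

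$$I(\lambda^\beta)\le\ell+\ell_2,\qquad \mathrm{KL}(U_H\|Q_\beta)\lesssim\sqrt\ell. \tag{B.1}$$

Put $a=-\log p(H)\le\ell+\ell_2$ and $b=2\kappa^{-3/2}\sqrt\ell$. If $a\le2b+1$, take $\beta=0$.

Otherwise, note that $H$ contains every $z$ that matches $x$ wherever $\lambda_s<1$. Hence $\lim_{\beta\to\infty}I(\lambda^\beta)\ge a$, and we can choose $\beta>0$ with $I(\lambda^\beta)=a-2b-1$. By (A.8), the set $G=\{|\iota_\beta-I(\lambda^\beta)|\le2b\}$ has $Q_\beta(G)\ge3/4$. It follows that

$$p(G)\ge\tfrac34e^{-I(\lambda^\beta)-2b}>e^{-a}=p(H).$$

So some point of $G$ lies outside $H$. Since $\iota_\beta$ increases with $K$, we have $\iota_\beta\ge I(\lambda^\beta)-2b$ throughout $H$. Therefore

$$\mathrm{KL}(U_H\|Q_\beta)=a-\mathrm E_{U_H}\iota_\beta\le4b+1,$$

which proves (B.1). Let $\beta^*$ be the largest of the chosen values of $\beta$, and let $\rho_*$ correspond to $\lambda^{\beta^*}$.

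*Step 2.* We set aside the most influential regressors. Put $\eta=\delta_n/\sqrt\ell$ and

$$S=\Big\{s:\sum_{A\ni s}v_A>\eta\Big\}.$$

Then $|S|\le\Theta/\eta\le\delta_n\ell$.

Fix a large $H$ and its $\beta$, and order the coordinates with those of $S$ first. Let $d_s$ be the expected relative entropy of the $U_H$-distribution of $Z_s$, given all earlier coordinates, from the $s$th marginal of $Q_\beta$. By the chain rule and (B.1), $\sum_sd_s\lesssim\sqrt\ell$.

Let $d_A$ be the expected relative entropy of the $U_H$-distribution of $Z_{A\setminus S}$, given $Z_S$, from the corresponding marginal of $Q_\beta$. The chain rule and convexity give $d_A\le\sum_{s\in A\setminus S}d_s$. Hence

$$\sum_Av_Ad_A\le\eta\sum_sd_s\lesssim\delta_n. \tag{B.2}$$

Condition on $Z_S$ and apply Pinsker's inequality to $\chi_{A\setminus S}$. Since $|\chi_{A\cap S}|\le1$ and $\beta\le\beta^*$,

$$\mathrm E_{U_H}\chi_A(x,Z)\le\rho_*^{A\setminus S}+\sqrt{2d_A}.$$

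*Step 3.* Average over $H$, allowing $1/\ell$ for the sets that are not large. By (B.2), there are $e_A\ge0$ with $\sum_Av_Ae_A^2\lesssim\delta_n$ such that

$$0\le1-\rho_*^{A\setminus S}\le1-\mu_A+e_A.$$

Define $\lambda'$ to equal zero on $S$ and $\lambda^{\beta^*}$ elsewhere. Then

$$I(\lambda')\le\ell+\ell_2+|S|\log(1/\kappa)\le\ell+C\delta_n\ell,$$

and the multiplier of $g^{(A)}$ under $\lambda'$ is $\rho_*^{A\setminus S}$. Minkowski's inequality, (A.4), and (6) yield

$$D(\ell+C\delta_n\ell)^{1/2}\le R_n(\hat g_\lambda)^{1/2}+C\sqrt{\delta_n}.$$

The result follows because $D\le1$. ∎

**Proof of Theorem 2.4.** It suffices to show that $\|\hat g_\lambda-g\|^2$ and $CV(\lambda)-\mathrm Eu_1^2$ both differ from $R_n(\hat g_\lambda)$, uniformly in $\lambda$, by a random variable with expectation at most $C\varepsilon_n$.

We have $\mathrm E\,CV(\lambda)=\mathrm Eu_1^2+R_{n-1}(\hat g_\lambda)$. Adding observation $n$ changes the estimate by $w_n(Y_n-\hat g_{\lambda,-n})$, and $\mathrm Ew_n=1/n$. Thus $|R_n-R_{n-1}|\lesssim1/n$. It remains to bound the deviations of the two statistics from their means.

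*Step 1: a finite set of parameters.* Each log ratio of two kernel values is one of at most $3^r$ linear forms in $(\log\lambda_s)_s$. Cut the range of each form at a grid in $[-3\ell,3\ell]$ that contains zero and has mesh at most $n^{-2}$. The resulting hyperplanes divide the parameter space into at most $\exp(Cr^2\ell)$ pieces.

Within a piece, the ratio of any kernel value in the sample to the largest one either varies by a factor of at most $\exp(n^{-2})$ or stays below $n^{-3}$. The weight vector therefore varies by $O(n^{-2})$ in total variation, for every sample and every evaluation point. At an expected cost of $O(1/n)$, we may restrict $\lambda$ to a set $\mathcal N$ containing one point from each piece.

*Step 2: good samples.* Put $h=C_2r^2\ell$. Call a sample *good* if $\max_i|u_i|\le\ell$ and if every set $H=\{z:K(\Delta(x,z))\ge t\}$, with $\lambda\in\mathcal N$ and $x\in\mathcal D$, contains between $np(H)/2-h$ and $2np(H)+h$ observations. For large $C_2$, Chernoff's bound and a union bound show that the sample fails to be good with probability $O(n^{-4})$.

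Fix $\lambda\in\mathcal N$, and define

$$a(x,z)=p\{z':K(\Delta(x,z'))\ge K(\Delta(x,z))\},\qquad \psi(x,z)=\min\Big\{1,\frac{8h}{na(x,z)}\Big\}.$$

Balance implies that $a$ is symmetric. For each $z$, the set $\{x:a(x,z)\le y\}$ is empty or is one of the sets $H$, and its probability is at most $y$.

The weight of an observation is at most the reciprocal of the number of observations whose kernel value is at least as large. Hence an observation at $z$ has weight at most $\psi(x,z)$ at $x$ in any sample that contains all but at most one point of a good sample. Integrating over the level sets of $\psi$ gives

$$\sum_xp(x)\psi(x,z)\lesssim h\ell/n,\qquad \sum_i\psi(X_i,z)\lesssim h\ell. \tag{B.3}$$

The second sum may run over the union of any two good samples.

*Step 3: bounded differences.* Two good samples that differ in $j$ places are joined by $j$ additions followed by $j$ deletions. Every intermediate sample contains one of them and lies in their union. Each step, at a point $z$, changes the estimate at $x$ by at most $C\ell\psi(x,z)$, and likewise for the leave-one-out estimates. It also adds or removes one squared residual of size $O(\ell^2)$.

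By (B.3), both statistics are therefore Lipschitz on good samples in the Hamming distance, with constant $\gamma\lesssim h\ell^3/n$. As in Combes (2015), extend them to all samples with the same constant, and truncate the extensions to $[0,C\ell^2]$.

McDiarmid's (1989) inequality states that a function of $n$ independent variables with differences bounded by $\gamma$ deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(n\gamma^2))$. The expected maximal deviation over $\mathcal N$ is thus at most

$$C\gamma\sqrt{nr^2\ell}\lesssim\varepsilon_n.$$

The original statistics are at most $C(1+\max_iu_i^2)$. By the Cauchy–Schwarz inequality, samples that are not good contribute $O(1/n)$. ∎

**Proof of Proposition 3.1.** Take standard normal errors in both parts.

(a) Code the regressors as $0$ or $1$, and use a common fixed $\lambda\in(0,1)$. Under $Q_0$, the coordinate $Z_s$ equals one with probability $\alpha_1=1/(1+3\lambda)$ if $x_s=1$, and with probability $\alpha_0=\lambda/(3+\lambda)$ if $x_s=0$. The average $p'=(\alpha_1+3\alpha_0)/4$ differs from $1/4$.

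Let $I_1>0$ be the contribution of one coordinate to $I$, averaged over $x$. It tends to zero as $\lambda\to1$, so we can arrange that $4bI_1<\log(4/3)$. Take $r$ even with $r\sim\ell/(2I_1)$. By the law of large numbers for $\iota$, the average of $m$ over $x$ tends to zero.

Define

$$\xi(x)=r^{-1/2}\sum_s(-1)^sx_s,\qquad \theta=\alpha_1-\alpha_0,\qquad v=[\alpha_1(1-\alpha_1)+3\alpha_0(1-\alpha_0)]/4.$$

Let $g(x)=e^{-v/2}\sin(\theta\xi(x))$ when $|r^{-1}\sum_sx_s-1/4|<|p'-1/4|/2$, and let $g(x)=\sin\xi(x)$ otherwise. With probability tending to one, $X$ falls under the first case and $Z$ under the second.

Given $x$, $\xi(Z)$ has mean $\theta\xi(x)$. Its variance tends to $v$ in probability, and it is asymptotically normal. Hence $\mathrm E_0g(Z)-g(x)\to0$ in probability, and Lemma A.3 gives $R_n(\hat g_\lambda)\to0$.

If $|J|\le r/2$, the part of $\xi(X)$ outside $J$ is asymptotically normal with variance between $3/32$ and $3/16$. Thus $\|g-g_J\|$ is bounded away from zero. If $|J|>r/2$, a given cell is occupied with probability at most $N(3/4)^{r/2}\to0$, and the risk is at least $(1-o(1))\|g\|^2$.

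(b) Let $r=n$ and $\gamma=n^{-0.2}$. Given a uniform random sign $\zeta$, let the $X_s\in\{-1,1\}$ be independent with mean $\gamma\zeta$. Let $g(x)$ be the sign of $\sum_sx_s$. Take $\lambda_s=\exp(-2n^{-0.55})$, so that the kernel is proportional to $\exp(n^{-0.55}x'z)$.

Draw an evaluation point $X$ with sign $\zeta$. By Hoeffding's inequality, with probability tending to one we have $g(X)=\zeta$, $g(X_i)=\zeta_i$, and

$$n^{-0.55}X'X_i=n^{0.05}\zeta\zeta_i+o(1)\quad\text{uniformly in }i.$$

The weights are then nearly equal on the observations with $\zeta_i=\zeta$, and negligible in total on the others. Thus $R_n(\hat g_\lambda)\to0$.

If $|J|\le n^{0.35}$, then $\mathrm E(\zeta|X_J)=\tanh[\operatorname{artanh}(\gamma)\sum_{s\in J}X_s]$ has second moment $O(\gamma^2|J|+\gamma^4|J|^2)=o(1)$. Hence $\|g-g_J\|\to1$. For larger $J$, a given cell is occupied with probability at most $N(2/3)^{|J|}\to0$. ∎

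**Proof of (8).** By (A.17), $\Theta\le1$. The total of the $v_A$ over sets of odd size $j$ tends to $e^{-1}/j!$, with uniformly summable tails.

The contribution of regressor $s$ to $I(\lambda)$ is convex and increasing in $\rho_s$. Thus $I(\lambda)\le(1+o(1))\ell$ forces the mean of the $\rho_s$ to be at most $\rho+o(1)$. By Maclaurin's inequality, the mean of $\rho^A$ over sets of size $j$ is then at most $\rho^j+o(1)$. Equal smoothing parameters attain these bounds asymptotically. By Jensen's inequality,

$$D((1+o(1))\ell)\to e^{-1}\sum_{j\text{ odd}}\frac{(1-\rho^j)^2}{j!}=e^{-1}(\sinh1-2\sinh\rho+\sinh\rho^2).$$

Since $\|g\|^2\to e^{-1}\sinh1$, Theorems 2.3 and 2.4 give the first limit.

If $|J|/r\to1/a$, then $\|g-g_J\|^2\to e^{-1}[\sinh1-\sinh(1/a)]$. Sets of size at most $\log_2n+\sqrt\ell$ cannot do better, and larger sets have empty cells with probability tending to one. A set of size $\lfloor\log_2n-\sqrt\ell\rfloor$ has $M_J=o(n)$ and attains this value. This gives the second limit. ∎
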